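\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ind}{ind}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{frontmatter}

\title{Factorizations into Two Normal Operators \\ in Krein Spaces with Equal Infinite Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every bounded operator on a (real or complex) Krein space whose positive and negative indices are infinite and equal is a product of two bounded normal operators. One factor is the same for all operators, and the other is a Lipschitz function of the operator. In any other infinite-dimensional Krein space, some operator is not a product of finitely many normal operators. We also determine the finite products of normal operators in a separable Pontryagin space, and show that three factors suffice for them. The finite products of normal operators are thereby identified in all separable Krein spaces. Normality always refers to the indefinite inner product.
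\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\cK$ be a Hilbert space over $\mathbb{K}=\mathbb{R}$ or $\mathbb{K}=\mathbb{C}$. By an operator we mean a bounded, everywhere defined linear operator, and $T^\dagger$ is the Hilbert space adjoint of $T$. The spectrum of a real operator is that of its complexification. An invertible operator $H=H^\dagger$ turns $\cK$ into a Krein space with inner product $[x,y]_H=\langle x,Hy\rangle$. After passing to the equivalent Hilbert inner product $\langle x,|H|y\rangle$, we may and do assume that
\begin{align}
H^2=I .
\end{align}
All norms are taken in a Hilbert inner product with this property. Let $\cK_\pm=\ker(H\mp I)$. The cardinals $p=\dim\cK_+$ and $q=\dim\cK_-$ are the positive and negative indices, and $(p,q)$ is the inertia.

The $H$-adjoint of an operator $T$ is
\begin{align}
T^{[H]}=HT^\dagger H .
\end{align}
We say that $T$ is $H$-selfadjoint if $T^{[H]}=T$, $H$-unitary if it is invertible with $T^{[H]}=T^{-1}$, and $H$-normal if $T^{[H]}T=TT^{[H]}$. From here on, the words selfadjoint, unitary, normal and isometry, when used without the prefix $H$, have their Hilbert space meaning.

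\begin{defn}(Pontryagin space, balanced space)
A Krein space is a Pontryagin space if $p$ or $q$ is finite. We call it balanced if $p$ and $q$ are infinite and equal.
\end{defn}

Hilbert spaces and finite-dimensional Krein spaces are Pontryagin spaces. A separable Krein space is either a Pontryagin space or balanced.

\begin{defn}($H$-neutral involution, $r$-positive-definite operator; after~\cite{SuiGondolo})
An operator $X$ with $X^2=I$ is an $H$-neutral involution if $[x,y]_H=0$ for all $x,y\in\ker(X+I)$. An operator is $r$-positive-definite if its spectrum is contained in the open right half-plane.
\end{defn}

This paper asks which operators are products of $H$-normal operators, and how many factors they need. We first recall what is known in Hilbert spaces and for matrices.

In a finite-dimensional Hilbert space, the polar decomposition writes every operator as a product of two normal ones. This fails in infinite dimensions, where the unilateral shift is not a product of any finite number of normal operators~\cite{HalmosBook}. P.~Y.~Wu~\cite{Wu1988} proved that an operator $F$ on a complex separable Hilbert space is a finite product of normal operators if and only if $\dim\ker F=\dim\ker F^\dagger$ or the range of $F$ is not closed, and that three factors are then enough.

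For an indefinite inner product, the polar decomposition already fails for matrices. The matrices of the form $LS$, with $L$ $H$-unitary and $S$ $H$-selfadjoint, are characterized in~\cite{Bolshakov1997}. An invertible matrix $F$ has this form with $S$ $r$-positive-definite exactly when $F^{[H]}F$ has no negative eigenvalue~\cite{Higham2005}. Polar decompositions in Pontryagin and Krein spaces are studied in~\cite{Mee2002,Mehl2006}. Sui and Gondolo (Thm.~6.4 in~\cite{SuiGondolo}) removed the spectral condition at the price of a third $H$-normal factor. They showed that every invertible matrix can be written as
\begin{align}
\label{eq:introLXS}
F=LXS,
\end{align}
with an $H$-unitary $L$, an $H$-normal $H$-neutral involution $X$, and an $r$-positive-definite $H$-selfadjoint $S$. Their proof rests on Jordan canonical forms.

One might expect an infinite-dimensional Krein space to combine the two difficulties. Our main result (Theorem~\ref{thm:main}) is that in a balanced space both disappear. There is a fixed $H$-normal isometry $A$ such that \emph{every} operator $F$ has a factorization
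\begin{align}
\label{eq:introNA}
F=NA,\qquad N \text{ is $H$-normal},\qquad \|N\|\le 10\,\|F\| .
\end{align}
No condition is placed on the kernel, range, index or spectrum of $F$. The factor $N$ is $H$-unitarily similar to a multiple of $A^{[H]}$, and the map $F\mapsto N$ is Lipschitz. For example, the unilateral shift on $\ell^2$ is a product of two $H$-normal operators for $H=\mathrm{diag}(1,-1,1,-1,\dots)$. The number two is the least possible, since some operators are not $H$-normal.

The hypothesis on the space is sharp. In an infinite-dimensional space with $p\ne q$, some operator is not a finite product of $H$-normal operators (Corollary~\ref{cor:dichotomy}). Nor can~(\ref{eq:introNA}) be replaced by a decomposition of polar type. On the separable balanced space we exhibit a Fredholm operator such that, in each of its factorizations into two $H$-normal operators, neither factor is Fredholm or $H$-selfadjoint (Proposition~\ref{pro:nonFredholm}).

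Two further theorems complete the picture. In a separable Pontryagin space, $F$ is a finite product of $H$-normal operators if and only if $\dim\ker F=\dim\ker F^{[H]}$ or the range of $F$ is not closed, and then
\begin{align}
\label{eq:introLSS}
F=LS_1S_2,
\end{align}
where $L$ is $H$-unitary and $S_1,S_2$ are $H$-selfadjoint (Theorem~\ref{thm:LSS}). For $H=I$ this gives Wu's theorem. Together, (\ref{eq:introNA}) and~(\ref{eq:introLSS}) identify the finite products of $H$-normal operators in every separable Krein space. Finally, an invertible operator has three invertible factors of the kind in~(\ref{eq:introLXS}) in every Pontryagin space. The same holds in a balanced space if $L^{[H]}=-L^{-1}$ is allowed as well (Theorem~\ref{thm:LXS}), and this sign cannot always be avoided. We do not decide whether three factors can always be reduced to two in a Pontryagin space, and we have not optimized the constant in~(\ref{eq:introNA}).

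The proof of~(\ref{eq:introNA}) starts from the zero operator. We find two $H$-normal isometries $A$ and $D$ whose ranges lie in complementary $H$-orthogonal subspaces, so that $D^\dagger A=0$. A small $H$-unitary rotation between these subspaces then moves the product to any prescribed operator of small norm, and scaling does the rest. The operator $A$ comes from the two commuting shifts on a quadrant. The use of commuting pairs to build $H$-normal operators goes back at least to Gohberg and Reichstein~\cite{Gohberg1990}. For other aspects of normal operators in Krein spaces, see~\cite{JWu1987,Philipp2012}.

In Section~\ref{sec:index}, we derive the obstructions to factorization. In Section~\ref{sec:subspaces}, we prove some lemmas on subspaces of a Pontryagin space, which are needed only for~(\ref{eq:introLSS}). In Section~\ref{sec:isometries}, we construct the isometries and the rotations. In Section~\ref{sec:NA}, we prove~(\ref{eq:introNA}), using Section~\ref{sec:isometries} alone, and discuss its sharpness. In Section~\ref{sec:three}, we prove~(\ref{eq:introLSS}) and the operator version of~(\ref{eq:introLXS}).

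\section{The index of an $H$-normal operator}
\label{sec:index}

We write $T\equiv T'$ if $T-T'$ has finite rank. An operator is left Fredholm if it has closed range and finite-dimensional kernel, or equivalently if it is left invertible modulo the operators of finite rank. It is Fredholm if it is invertible modulo these operators. The index $\ind T=\dim\ker T-\dim\ker T^\dagger$ is additive on products of Fredholm operators.

Replacing $H$ by $-H$ exchanges $p$ and $q$ and does not change $H$-adjoints. Complexification preserves inertia, index and $H$-normality, so in the proofs of this section we may take $\mathbb{K}=\mathbb{C}$.

\begin{lem}
\label{lem:index}
Let $\cK$ be a Krein space, let $N$ be an $H$-normal Fredholm operator, and let $P=N^{[H]}N$. If $P\equiv P^\dagger$, then $\ind N=0$.
\end{lem}

\begin{proof}
The operator $P$ is Fredholm and is a finite-rank perturbation of a selfadjoint operator. Hence $P-zI$ is Fredholm on the connected open set formed by $\mathbb{C}\setminus\mathbb{R}$ and a small disc around $0$. It is invertible for large $|z|$. By the analytic Fredholm theorem, $0$ is not an accumulation point of the spectrum of $P$, and the Riesz projection $E$ of $P$ at $0$ has finite rank (possibly zero). Both $N$ and $N^{[H]}$ commute with $P$, and so with $E$. On $\ker E$ they commute and have an invertible product. Thus $N$ is the direct sum of an invertible operator and an operator on a finite-dimensional space.
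\end{proof}

\begin{pro}
\label{pro:Pontryagin_index}
Let $\cK$ be a Pontryagin space and let $F$ be a finite product of $H$-normal operators. If $F$ is left Fredholm, then it is Fredholm and $\ind F=0$.
\end{pro}

\begin{proof}
Let $F=N_1\cdots N_k$. Then $N_k$ is left Fredholm, so $N_k^\dagger N_k$ is Fredholm. Since $H\equiv\pm I$, one has
\begin{align}
N_k^\dagger N_k\equiv N_k^{[H]}N_k=N_kN_k^{[H]}\equiv N_kN_k^\dagger .
\end{align}
Therefore $N_k$ is Fredholm, and $\ind N_k=0$ by Lemma~\ref{lem:index}. It follows that $N_1\cdots N_{k-1}$ is left Fredholm, and induction on $k$ finishes the proof.
\end{proof}

\begin{pro}
\label{pro:unbalanced}
Let $\cK$ be an infinite-dimensional Krein space with $p\neq q$, and let $V$ be an isometry with $\dim\ker V^\dagger=\dim\cK$. Then $V$ is not a finite product of $H$-normal operators.
\end{pro}

\begin{proof}
Assume $q<p=\dim\cK$. The operators $T$ with $\dim\overline{\ran T}<p$ form a proper two-sided ideal that contains $I-H$. The quotient by its closure is a unital $C^*$-algebra in which $H$ becomes the identity. So $H$-normal operators have normal images.

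A left invertible normal element $x$ of a unital $C^*$-algebra is invertible, because $x^\dagger x=xx^\dagger$ is invertible. By removing factors from the right, one sees that a left invertible finite product of normal elements is invertible too. But the image of $V$ is an isometry that is not invertible. Indeed, an isometry $W$ with range $\ker V^\dagger$ satisfies $W^\dagger(I-VV^\dagger)W=I$, so the image of $I-VV^\dagger$ is not zero.
\end{proof}

\section{Subspaces of a Pontryagin space}
\label{sec:subspaces}

In this section $\cK$ is separable and $q<\infty$. We recall some standard facts (see, e.g., chapter~IX in~\cite{Bognar}). For a closed subspace $\cM$, let $\cM^{[\perp]}=H\cM^\perp$ be its $H$-orthogonal companion. Then $(\cM^{[\perp]})^{[\perp]}=\cM$, and the isotropic part $\cM^0=\cM\cap\cM^{[\perp]}$ has finite dimension. Any closed complement $\cM_1$ of $\cM^0$ in $\cM$ is itself a Pontryagin space, and $\cK=\cM_1\dotplus\cM_1^{[\perp]}$. The negative index $q(\cM)$ of $\cM_1$ does not depend on the choice of $\cM_1$, and
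\begin{align}
\label{eq:count}
q(\cM)+q(\cM^{[\perp]})+\dim\cM^0=q .
\end{align}
By an isomorphism of closed subspaces we mean a bounded linear bijection that preserves $[\cdot,\cdot]_H$. Pontryagin spaces with the same inertia are isomorphic.

The first two lemmas are versions of known results: Witt's extension theorem, and von Neumann's theorem on disjoint operator ranges (see~\cite{Fillmore1971}). We include their short proofs.

\begin{lem}
\label{lem:Witt}
Let $\cN$ and $\cM$ be closed subspaces with $\dim\cN^{[\perp]}=\dim\cM^{[\perp]}$. Then every isomorphism $u:\cN\to\cM$ extends to an $H$-unitary operator.
\end{lem}

\begin{proof}
Write $\cN=\cN^0\dotplus\cN_1$ with $\cN_1$ closed, and let $\cM_1=u\cN_1$. The Pontryagin spaces $\cN_1^{[\perp]}$ and $\cM_1^{[\perp]}$ have the same negative index $q-q(\cN)$ and the same dimension $\dim\cN^{[\perp]}+\dim\cN^0$. Let $v$ be an isomorphism of the first onto the second. The neutral subspaces $v\cN^0$ and $u\cN^0$ lie in a finite-dimensional nondegenerate subspace of $\cM_1^{[\perp]}$. By Witt's theorem in that subspace, $v$ can be modified so that $v=u$ on $\cN^0$. The operator equal to $u$ on $\cN_1$ and to $v$ on $\cN_1^{[\perp]}$ is the required extension.
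\end{proof}

\begin{lem}
\label{lem:range}
Let $T$ be an operator whose range is not closed. Then there is an infinite-dimensional closed subspace $\cD$ with $\cD\cap\ran T=\{0\}$.
\end{lem}

\begin{proof}
The operator $P=(TT^\dagger)^{1/2}$ has the same range as $T$, so $0$ is an accumulation point of its spectrum. Choose disjoint Borel sets $\Delta_n\subset(0,4^{-n})$ whose spectral projections $E_n$ are nonzero, and unit vectors $u_n\in\ran E_n$. Partition the positive integers into infinite sets $I_1,I_2,\dots$, and let $\cD$ be the closed span of the orthogonal vectors $v_j=\sum_{n\in I_j}2^{-n}u_n$. If $\sum_j a_jv_j=Px$, then
\begin{align}
2^{-n}|a_j|=\|E_nPx\|\le4^{-n}\|x\|\qquad\text{for all } n\in I_j .
\end{align}
Hence every $a_j$ is zero.
\end{proof}

\begin{pro}
\label{pro:section}
Let $F$ be an operator whose range is not closed, with $\dim\ker F<\dim\ker F^{[H]}$, and let $\cM=\overline{\ran F}$. Then there is a closed subspace $\cN$ such that
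\\\indent(a) $F$ is injective on $\cN$ and $F\cN$ is dense in $\cM$,
\\\indent(b) $\dim\cN^0=\dim\cM^0$, $q(\cN)=q(\cM)$ and $\dim\cN^{[\perp]}=\dim\cM^{[\perp]}$.
\end{pro}

\begin{proof}
One has $\cM^{[\perp]}=\ker F^{[H]}$. Let $d=\dim\cM^{[\perp]}$, $d_0=\dim\cM^0$, $d_-=q(\cM^{[\perp]})$ and $k=\dim\ker F$. Since $\cK$ is separable, $k$ is finite. Fix an integer $m$ with $\max(k,d_0+d_-)\le m\le d$.

Here $p$ is infinite, and $d_0+d_-\le q$ by~(\ref{eq:count}). So the tuples $(x_1,\dots,x_m)$ that span a nondegenerate subspace of inertia $(m-d_0-d_-,\,d_0+d_-)$ form a nonempty open subset of $\cK^m$. Since $m\ge k$, the tuples for which $z\mapsto([x_j,z]_H)_j$ is injective on $\ker F$ are dense. Hence there is a nondegenerate subspace $\cX$ of this inertia with
\begin{align}
\label{eq:separate}
\cX^{[\perp]}\cap\ker F=\{0\}.
\end{align}
Let $x_1,\dots,x_m$ now be an $H$-orthogonal basis of $\cX$ with $[x_j,x_j]_H=\pm1$.

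The range of $F^{[H]}$ is not closed. Take $\cD$ from Lemma~\ref{lem:range} with $T=F^{[H]}$. Its intersection with $\cX+\ran F^{[H]}$ has finite dimension. So $\cD$ has a closed subspace $\cD'$ of finite codimension with
\begin{align}
\label{eq:Dprime}
\cD'\subset\cK_+\cap(\cX+\ker F)^{[\perp]},\qquad \cD'\cap(\cX+\ran F^{[H]})=\{0\}.
\end{align}
Let $w_1,w_2,\dots$ be an orthonormal sequence in $\cD'$. Put $c_j=1$ for $d_0$ of the indices with $[x_j,x_j]_H=-1$, and $c_j=1/2$ for all other $j\le m$. Let $\cE$ be the closed span of the vectors
\begin{align}
x_j+c_jw_j\quad(j\le m),\qquad w_j\quad(m<j\le d),
\end{align}
where all $j>m$ are used if $d$ is infinite. These vectors are linearly independent and mutually $H$-orthogonal. Of them, $d_0$ are neutral, $d_-$ are negative and the rest are positive. Therefore $\dim\cE=d$, $\dim\cE^0=d_0$ and $q(\cE)=d_-$. By~(\ref{eq:count}), the subspace $\cN=\cE^{[\perp]}$ satisfies~(b).

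A vector $z\in\cN\cap\ker F$ is $H$-orthogonal to all $w_j$ by~(\ref{eq:Dprime}), and hence to all $x_j$. So $z=0$ by~(\ref{eq:separate}). Next, let $x+w\in\cE\cap\ran F^{[H]}$, with $x\in\cX$ and $w\in\cD'$. Then $w=0$ by~(\ref{eq:Dprime}), and $x=0$ because no $c_j$ vanishes. Thus $\cE\cap\ran F^{[H]}=\{0\}$. If $y$ is $H$-orthogonal to $F\cN$, then $F^{[H]}y\in\cN^{[\perp]}=\cE$, so $F^{[H]}y=0$ and $y\in\cM^{[\perp]}$. It follows that $F\cN$ is dense in $\cM$.
\end{proof}

\section{$H$-normal isometries}
\label{sec:isometries}

A normal isometry of a Hilbert space is onto. In a balanced space, by contrast, the range of an $H$-normal isometry can be $H$-orthogonal to a copy of the whole space.

\subsection{The shift on a quadrant}

\begin{pro}
\label{pro:model}
Let $\cK$ be a balanced Krein space. Then there are an orthogonal decomposition $\cK=\cK_0\oplus\cK_1$ into subspaces invariant under $H$, and $H$-normal isometries $A$ and $D$, such that
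\begin{align}
\label{eq:ranges}
\ran A\subset\cK_1,\qquad\ran D\subset\cK_0 .
\end{align}
Moreover, $D^\dagger$ is $H$-unitarily similar to $A^{[H]}$, and so is $H$-normal.
\end{pro}

\begin{proof}
Let $\mathcal G$ be a Krein space of inertia $(p,p)$, defined by a selfadjoint unitary operator $H_0$. Consider the Hilbert space of square-summable arrays $x=(x_{ij})_{i,j\ge0}$ with entries in $\mathcal G$, and on it the selfadjoint unitary operator
\begin{align}
\label{eq:flip}
(Hx)_{ij}=H_0x_{ji}.
\end{align}
Let $\cK_0$ consist of the arrays supported at $(0,0)$, and let $\cK_1=\cK_0^\perp$. Both are invariant under~(\ref{eq:flip}). Since $p$ is infinite, the space of arrays has dimension $p$. The arrays supported at one diagonal position form a copy of the Krein space $\mathcal G$. Hence $\cK_0$, $\cK_1$ and the whole space all have inertia $(p,p)$. A selfadjoint unitary operator is determined by its inertia up to unitary equivalence, so we may identify the space of arrays with $\cK$.

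Define
\begin{align}
(Ax)_{ij}=x_{i-1,j},\qquad\text{where } x_{-1,j}=0 .
\end{align}
This is an isometry with range in $\cK_1$. From $(A^\dagger x)_{ij}=x_{i+1,j}$ and~(\ref{eq:flip}) one finds $(A^{[H]}x)_{ij}=x_{i,j+1}$. Thus
\begin{align}
(A^{[H]}Ax)_{ij}=x_{i-1,j+1}=(AA^{[H]}x)_{ij},
\end{align}
and $A$ is $H$-normal.

Since $\cK_0$ and $\cK_1$ have the same inertia, they are exchanged by a selfadjoint unitary operator $R$ that commutes with $H$. Both $R$ and $H$ are $H$-unitary. Therefore $D=RAR$ is an $H$-normal isometry with range in $\cK_0$, and $D^\dagger=RA^\dagger R=(HR)^{-1}A^{[H]}(HR)$.
\end{proof}

\subsection{$H$-unitary operators with a prescribed corner}

The next construction is an indefinite form of the unitary dilation of Halmos~\cite{Halmos1950}.

\begin{lem}
\label{lem:corner}
Let $\cK$, $A$ and $D$ be as in Proposition~\ref{pro:model}. To every operator $Z$ with $\|Z\|\le3/5$ one can assign an $H$-unitary operator $L(Z)$ so that
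\\\indent(a) $D^\dagger L(Z)A=Z$,
\\\indent(b) $\|L(Z)\|=\|L(Z)^{-1}\|\le 9/5$,
\\\indent(c) $\|L(Z)-L(Z')\|\le\frac74\|Z-Z'\|$.
\end{lem}

\begin{proof}
Let $Y=DZA^\dagger$. By~(\ref{eq:ranges}), $Y$ vanishes on $\cK_0$ and maps $\cK_1$ into $\cK_0$. Consequently $Y^{[H]}$ vanishes on $\cK_1$ and maps $\cK_0$ into $\cK_1$. The operator
\begin{align}
G=G(Z)=Y-Y^{[H]}
\end{align}
is thus off-diagonal with respect to $\cK_0\oplus\cK_1$. It is real-linear in $Z$, and it satisfies $G^{[H]}=-G$ and $\|G\|=\|Z\|$. Put
\begin{align}
\label{eq:L}
L(Z)=G+C,\qquad C=\sum_{k\ge0}\gamma_kG^{2k},\qquad\gamma_k=\binom{1/2}{k}.
\end{align}
The operator $C$ is $H$-selfadjoint, commutes with $G$, and has square $I+G^2$. Hence $L(Z)^{[H]}=C-G$ is the two-sided inverse of $L(Z)$.

(a) The operator $C$ is block diagonal, so $CA$ has range in $\cK_1\subset\ker D^\dagger$. Also $Y^{[H]}A=0$. Therefore $D^\dagger L(Z)A=D^\dagger DZA^\dagger A=Z$.

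(b) For $0\le r<1$ one has $\sum_{k\ge1}|\gamma_k|r^{2k}=1-\sqrt{1-r^2}$. With $r=3/5$ this gives $\|L(Z)\|\le\frac35+1+\frac15$. Taking the $H$-adjoint preserves the norm.

(c) Let $G'=G(Z')$. Then $\|G^{2k}-G'^{2k}\|\le2kr^{2k-1}\|Z-Z'\|$, and
\begin{align}
1+\sum_{k\ge1}2k|\gamma_k|r^{2k-1}=1+\frac{r}{\sqrt{1-r^2}}=\frac74 .
\end{align}
Inserting these in~(\ref{eq:L}) proves the estimate.
\end{proof}

\section{$F=NA$ factorization}
\label{sec:NA}

\begin{thm}
\label{thm:main}
Let $\cK$ be a real or complex balanced Krein space. There is an $H$-normal isometry $A$ such that every operator $F$ on $\cK$ can be factorized as
\begin{align}
F=N(F)\,A,
\end{align}
where $N(F)$ is $H$-normal. The factor $N(F)$ can be chosen so that
\\\indent(a) $N(F)$ is $H$-unitarily similar to $3\|F\|A^{[H]}$,
\\\indent(b) $\|N(F)\|\le10\|F\|$,
\\\indent(c) the map $F\mapsto N(F)$ is Lipschitz in the operator norm.
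\end{thm}

\begin{proof}
Take $A$ and $D$ from Proposition~\ref{pro:model} and $L(Z)$ from Lemma~\ref{lem:corner}. First let $T$ be an operator with $\|T\|\le1/3$. By Lemma~\ref{lem:corner}(b), the map
\begin{align}
Z\mapsto L(Z)T
\end{align}
sends the closed ball $\|Z\|\le3/5$ into itself. By Lemma~\ref{lem:corner}(c), it is a contraction with constant $7/12$. Let $Z_T$ be its fixed point, and put
\begin{align}
M(T)=L(Z_T)^{-1}D^\dagger L(Z_T).
\end{align}
This operator is $H$-unitarily similar to $A^{[H]}$, hence $H$-normal, and $\|M(T)\|\le81/25$. By Lemma~\ref{lem:corner}(a),
\begin{align}
\label{eq:MA}
M(T)A=L(Z_T)^{-1}Z_T=T .
\end{align}
For two operators $T,T'$ of norm at most $1/3$,
\begin{align}
\|Z_T-Z_{T'}\|\le\tfrac7{12}\|Z_T-Z_{T'}\|+\tfrac95\|T-T'\| .
\end{align}
So $Z_T$ is a Lipschitz function of $T$. The same is then true of $L(Z_T)$, of its inverse $L(Z_T)^{[H]}$, and of $M(T)$.

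Now set $N(0)=0$ and
\begin{align}
N(F)=3\|F\|\;M\!\left(\frac{F}{3\|F\|}\right)\qquad\text{for } F\ne0 .
\end{align}
Then $N(F)A=F$ by~(\ref{eq:MA}). Statement~(a) is clear, and (b) holds because $243/25<10$. Statement~(c) follows from~(b), from the fact that $M$ is bounded and Lipschitz, and from the inequality $\|F\|\,\bigl\|F/\|F\|-F'/\|F'\|\bigr\|\le2\|F-F'\|$ for nonzero $F$ and $F'$.
\end{proof}

Applying the theorem to $F^{[H]}$ gives a left factorization $F=A^{[H]}N'$ with $N'$ $H$-normal. By~(c), a norm-continuous family of operators, over any parameter space, is a product of two norm-continuous $H$-normal families.

\begin{cor}
\label{cor:dichotomy}
Let $\cK$ be an infinite-dimensional Krein space of inertia $(p,q)$. Then the following are equivalent.
\\\indent(a) Every operator is a product of two $H$-normal operators.
\\\indent(b) Every operator is a finite product of $H$-normal operators.
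\\\indent(c) $p=q$.
\end{cor}

\begin{proof}
(a)$\to$(b) is trivial, (b)$\to$(c) follows from Proposition~\ref{pro:unbalanced}, and (c)$\to$(a) is Theorem~\ref{thm:main}.
\end{proof}

The factors in Theorem~\ref{thm:main} are not Fredholm, even when $F$ is. In general this cannot be avoided.

\begin{pro}
\label{pro:nonFredholm}
Let $\cK=\ell^2\oplus\ell^2$, $H=I\oplus(-I)$ and $F=V\oplus I$, where $V$ is the unilateral shift. If $F=N_1N_2$ with $N_1$ and $N_2$ $H$-normal, then neither factor is Fredholm, and neither is $H$-selfadjoint.
\end{pro}

\begin{proof}
The operator $F$ is Fredholm of index $-1$. Suppose that one factor is Fredholm. Then so is the other. Let $P_j=N_j^{[H]}N_j$, and let inverses be taken modulo finite rank. One has $F^{[H]}\equiv F^{-1}$ and $N_1\equiv FN_2^{-1}$. Since both factors are $H$-normal,
\begin{align}
P_1=N_1^{[H]}N_1\equiv P_2^{-1},\qquad P_1=N_1N_1^{[H]}\equiv FP_2^{-1}F^{-1}.
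\end{align}
Hence $FP_2\equiv P_2F$. As $P_2$ is $H$-selfadjoint, it has the block form
\begin{align}
P_2=\begin{pmatrix}a&b\\-b^\dagger&c\end{pmatrix},\qquad a=a^\dagger,\quad c=c^\dagger .
\end{align}
The upper right block of $FP_2-P_2F$ is $(V-I)b$. Since $V-I$ is injective, $b$ has finite rank. Thus $P_2\equiv P_2^\dagger$, and then also $P_1\equiv P_1^\dagger$. Lemma~\ref{lem:index} gives $\ind F=\ind N_1+\ind N_2=0$, a contradiction.

In any factorization $F=N_1N_2$, the operators $N_2$ and $N_1^{[H]}$ are left Fredholm. An $H$-selfadjoint left Fredholm operator is Fredholm, which proves the last assertion.
\end{proof}

An operator of finite rank needs only a finite amount of room, and its factors can be written down directly. The next statement applies in particular to singular matrices of small rank.

\begin{pro}
\label{pro:finite_rank}
Let $\cK$ be a Krein space of inertia $(p,q)$, and let $F$ have finite rank $r$ with $3r\le\min(p,q)$. Then $F$ is a product of two $H$-normal operators of rank at most $2r$.
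\end{pro}

\begin{proof}
For a linear map $x:\mathbb{K}^r\to\cK$, write $x^\#=x^\dagger H$. Then $F=x_1x_2^\#$ for two such maps. The subspace $(\ran x_1+\ran x_2)^{[\perp]}$ meets each of $\cK_\pm$ in dimension at least $r$. Let $e_\pm$ be isometries of $\mathbb{K}^r$ into these intersections, and put $u_1=(e_+-e_-)/\sqrt2$ and $u_2=(e_++e_-)/\sqrt2$. Then
\begin{align}
u_j^\#u_j=0,\qquad u_1^\#u_2=I_r,\qquad u_i^\#x_j=0 .
\end{align}
The subspace $(\ran e_++\ran e_-)^{[\perp]}$ contains two mutually $H$-orthogonal subspaces of inertia $(r,r)$. In each of them, every selfadjoint $r\times r$ matrix occurs as a Gram matrix. So there are maps $y_1,y_2$ with
\begin{align}
y_j^\#y_j=x_j^\#x_j,\qquad y_1^\#y_2=0,\qquad u_i^\#y_j=0 .
\end{align}
Let $N_j=u_jx_j^\#+y_ju_j^\#$. Multiplying out, one finds
\begin{align}
N_j^{[H]}N_j=u_j(y_j^\#y_j)u_j^\#=u_j(x_j^\#x_j)u_j^\#=N_jN_j^{[H]},
\end{align}
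and $N_1^{[H]}N_2=x_1x_2^\#=F$.
\end{proof}

\section{$F=LS_1S_2$ and $F=LXS$ decompositions}
\label{sec:three}

Both decompositions in this section draw on the geometry of two subspaces in Davis~\cite{Davis1958}. The first uses a reflection that exchanges the subspaces. The second uses the fact that the anticommutator of two reflections commutes with each of them.

\subsection{Finite products in a Pontryagin space}

If $Y_1$ and $Y_2$ are selfadjoint, then
\begin{align}
\label{eq:YY}
Y_1Y_2=(Y_1H)(HY_2)
\end{align}
is a product of two $H$-selfadjoint operators. Moreover, for an invertible operator $Q$ between Hilbert spaces,
\begin{align}
\label{eq:similar}
Q\,Y_1Y_2\,Q^{-1}=(QY_1Q^\dagger)\bigl((Q^{-1})^\dagger Y_2Q^{-1}\bigr).
\end{align}
So the property of being an invertible selfadjoint operator times a selfadjoint operator is preserved by similarity, and by passing to an equivalent Hilbert inner product.

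\begin{lem}
\label{lem:LRP}
Let $\cK$ be a Krein space with $q<\infty$, and let $\dim\ker F=\dim\ker F^{[H]}$. Then $F=LR\,|F|$, where $L$ is $H$-unitary, $R$ is selfadjoint and unitary, and $|F|=(F^\dagger F)^{1/2}$.
\end{lem}

\begin{proof}
Since $\dim\ker F=\dim\ker F^\dagger$, one has $F=W|F|$ with $W$ unitary. By the singular value decomposition, the $q$-dimensional subspaces $W^\dagger\cK_-$ and $\cK_-$ have orthonormal bases $(x_j)$ and $(y_j)$ with $\langle x_i,y_j\rangle=c_j\delta_{ij}$ and $c_j\ge0$. Every $x_i+y_i$ is then orthogonal to every $x_j-y_j$. Let $R$ be $-I$ on the span of the $x_j-y_j$, and $I$ on its orthogonal complement. Then $Ry_j=x_j$, so the unitary operator $L=WR$ maps $\cK_-$ onto itself. Hence $L$ commutes with $H$ and is $H$-unitary, and $W=LR$.
\end{proof}

\begin{thm}
\label{thm:LSS}
Let $\cK$ be a real or complex separable Pontryagin space, and let $F$ be an operator on $\cK$. Then the following are equivalent.
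\\\indent(a) $F$ is a finite product of $H$-normal operators.
\\\indent(b) $\dim\ker F=\dim\ker F^{[H]}$, or the range of $F$ is not closed.
\\\indent(c) $F=LS_1S_2$, where $L$ is $H$-unitary and $S_1,S_2$ are $H$-selfadjoint.
\end{thm}

\begin{proof}
Assume $q<\infty$. Each of the three statements holds for $F$ if and only if it holds for $F^{[H]}$. For~(c), this follows from $S_2S_1L^{-1}=L^{-1}(LS_2L^{-1})(LS_1L^{-1})$. So we may also assume that $\dim\ker F\le\dim\ker F^{[H]}$.

(a)$\to$(b): If (b) fails, then $F$ has closed range and $\dim\ker F<\dim\ker F^{[H]}$. By separability $\ker F$ has finite dimension. This contradicts Proposition~\ref{pro:Pontryagin_index}.

(b)$\to$(c): If the two dimensions are equal, use Lemma~\ref{lem:LRP} and~(\ref{eq:YY}). Otherwise the range of $F$ is not closed, and we take $\cM$ and $\cN$ as in Proposition~\ref{pro:section}. Both have infinite dimension.

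The subspaces $\cM^0$ and $F\cN^0$ have the same finite dimension, so they have a common closed complement $\cM_1$ in $\cM$. Let $\pi$ be the projection of $\cM$ onto $\cM^0$ along $\cM_1$. Then $\pi F$ maps $\cN^0$ bijectively onto $\cM^0$. Hence $\cN_1=\{x\in\cN:Fx\in\cM_1\}$ is a closed complement of $\cN^0$ in $\cN$. Since $F\cN^0\dotplus F\cN_1$ is dense in $F\cN^0\dotplus\cM_1$, the operator $F$ maps $\cN_1$ injectively onto a dense subspace of $\cM_1$.

The Pontryagin spaces $\cN_1$ and $\cM_1$ have the same inertia. Identifying them by an isomorphism and applying Lemma~\ref{lem:LRP} in $\cN_1$, we obtain
\begin{align}
F|_{\cN_1}=u_1T,
\end{align}
where $u_1:\cN_1\to\cM_1$ is an isomorphism and $T$ is an invertible selfadjoint operator times a selfadjoint operator on $\cN_1$. Fix a real number $\lambda>\|T\|$. Define $u:\cN\to\cM$ to be $u_1$ on $\cN_1$ and $\lambda^{-1}\pi F$ on $\cN^0$. The isotropic parts do not contribute to the inner products, so $u$ is an isomorphism. By Lemma~\ref{lem:Witt}, it extends to an $H$-unitary operator $L$.

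The range of $L^{-1}F$ lies in $\cN$. With respect to $\cN=\cN_1\dotplus\cN^0$,
\begin{align}
L^{-1}F|_{\cN}=\begin{pmatrix}T&B\\0&\lambda I\end{pmatrix}
=\begin{pmatrix}I&K\\0&I\end{pmatrix}
\begin{pmatrix}T&0\\0&\lambda I\end{pmatrix}
\begin{pmatrix}I&K\\0&I\end{pmatrix}^{-1}
\end{align}
for some $B$, with $K=(\lambda I-T)^{-1}B$. By~(\ref{eq:similar}), $L^{-1}F|_{\cN}=Y_1Y_2$, where $Y_1$ and $Y_2$ are selfadjoint on $\cN$ and $Y_1$ is invertible. With respect to $\cK=\cN\oplus\cN^\perp$ we then have, for some $C$,
\begin{align}
L^{-1}F=\begin{pmatrix}Y_1Y_2&C\\0&0\end{pmatrix}
=\begin{pmatrix}Y_1&0\\0&0\end{pmatrix}
\begin{pmatrix}Y_2&Y_1^{-1}C\\C^\dagger Y_1^{-1}&0\end{pmatrix}.
\end{align}
Both factors are selfadjoint, and (c) follows from~(\ref{eq:YY}).

(c)$\to$(a): The three factors are $H$-normal.
\end{proof}

\subsection{Invertible factors}

In~\cite{SuiGondolo}, the involution $X$ is built from the spectral projection of $F^{[H]}F$ for its negative eigenvalues. An operator on a Krein space need not have such a projection. We use instead a spectral projection of an auxiliary selfadjoint operator.

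The inertia of an invertible selfadjoint operator is the pair of dimensions of its positive and negative spectral subspaces. It is invariant under congruence (see, e.g., Thm.~2.4 in~\cite{Dritschel2026}). It is also constant along a norm-continuous path of invertible selfadjoint operators, because the spectral projections vary continuously.

\begin{thm}
\label{thm:LXS}
Let $\cK$ be a real or complex Krein space that is either a Pontryagin space or balanced. Then every invertible operator $F$ can be factorized as
\begin{align}
F=LXS,
\end{align}
where $L^{[H]}=\varepsilon L^{-1}$ with $\varepsilon=\pm1$, $X$ is an $H$-normal $H$-neutral involution, and $S$ is $H$-selfadjoint and $r$-positive-definite. In a Pontryagin space one can take $\varepsilon=1$.
\end{thm}

\begin{proof}
Let $G=F^{[H]}$, $B=G^\dagger HG$ and $H'=B|B|^{-1}$. The selfadjoint operator $T=HH'+H'H$ commutes with $H$ and $H'$. So does its spectral projection $\Pi$ for $(-\infty,0)$. Put $\Phi=I-2\Pi$ and $K=H\Phi$. Then $K$ is selfadjoint and unitary, and
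\begin{align}
H'(B+tK)+(B+tK)H'=2|B|+t|T| .
\end{align}
For $t\ge0$ the right side is positive and invertible, so $B+tK$ is invertible. This has two consequences. The operator $KB$ has no spectrum in $(-\infty,0]$. And $K$ has the same inertia as $B$, namely $(p,q)$.

Let $(a_+,a_-)$ and $(b_+,b_-)$ be the inertias of $H$ on $\ran\Pi$ and on $\ker\Pi$. Computing the inertias of $H$ and $K$ gives
\begin{align}
a_++b_+=p=a_-+b_+,\qquad a_-+b_-=q=a_++b_- .
\end{align}
If $p$ or $q$ is finite, then $a_+=a_-$. If $\cK$ is balanced and $a_+\ne a_-$, then one of $a_\pm$ is smaller than $p$, which forces $b_+=b_-=p$. Put $\varepsilon=1$ if $a_+=a_-$, and $\varepsilon=-1$ otherwise. In both cases $H$ has equal indices on $\ker(\varepsilon\Phi+I)$. We can therefore split this subspace into two orthogonal halves and define $X$ on it by
\begin{align}
H=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad X=\begin{pmatrix}-I&0\\0&I\end{pmatrix},
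\end{align}
with $X=I$ on the orthogonal complement. This is the construction of Thm.~5.1 in~\cite{SuiGondolo}. Both $X$ and $X^{[H]}$ are $H$-neutral involutions, and $X^{[H]}X=XX^{[H]}=\varepsilon\Phi$.

The operator $Q=\varepsilon(GX)^{[H]}(GX)$ is $H$-selfadjoint, and
\begin{align}
XQX^{-1}=\Phi\,G^{[H]}G=KB .
\end{align}
So the holomorphic functional calculus provides a principal square root $S_0$ of $Q$. It is $r$-positive-definite. It is also $H$-selfadjoint, and real if $\mathbb{K}=\mathbb{R}$, because the principal square root commutes with complex conjugation. The invertible operator $L_0=GXS_0^{-1}$ satisfies $L_0^{[H]}L_0=\varepsilon I$, and $G=L_0S_0X$. With $L=L_0^{[H]}$ we get
\begin{align}
F=X^{[H]}S_0L=L\,(L^{-1}X^{[H]}L)\,(L^{-1}S_0L).
\end{align}
Since $L^{[H]}=\varepsilon L^{-1}$, conjugation by $L$ commutes with taking $H$-adjoints and preserves $H$-neutral involutions. So the three factors have the required properties.
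\end{proof}

The sign $\varepsilon$ is needed in Theorem~\ref{thm:LXS}. Let $\cK=\ell^2(\mathbb{Z})$, with $He_n=e_n$ for $n\ge0$ and $He_n=-e_n$ for $n<0$, and let $Fe_n=e_{n+1}$. Then $F^{[H]}F=I-2E$, where $E$ is the orthogonal projection onto the span of $e_{-1}$. Suppose that $F=LXS$ with $\varepsilon=1$, and let $\Phi=X^{[H]}X$. From $S\Phi S=I-2E$ we get $\Phi\equiv S^{-2}$, so $\Phi+I$ is Fredholm. Since $\Phi^2=I$, it follows that $\Phi\equiv I$. Then $S^2\equiv I$, and $S\equiv I$ because $S+I$ is invertible. Neutrality gives $(I-X)^{[H]}(I-X)=0$, whence $2(I-X)=(I-\Phi)(I-X)\equiv0$. Thus $XS-I$ has finite rank, and taking determinants yields the contradiction $|\det(XS)|^2=\det(I-2E)=-1$.

\end{document}
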